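# State Tracking without Chain of Thought in a Solvable Transformer Model: Exact Accuracy for Random Permutations and a Mixing-Time Bound

Claude

*Autonomous unpublished manuscript*

## Abstract

The one-block transformer of Forner et al. follows a state through $L$ permutations of $N$ objects by generating every intermediate state. We ask how many of these steps the same network can perform within a single token. For a vocabulary of $d\ge2$ independent uniform permutations and $N,L\to\infty$, we prove that the seed-averaged optimal accuracy without intermediate tokens is $(1-e^{-\lambda})/\lambda+o(1)$, where $\lambda=d^L/N$. The network can thus compose about $\ln N/\ln d$ actions at once. For arbitrary permutations, accuracy falls to chance level when $L$ far exceeds the uniform mixing time of the state. For random permutations and attention frozen at binary weights, gradient descent learns the shortcut asymptotically up to at least half the threshold length. For $d=2$, no parameters attain vanishing cross-entropy in the second half of this range, although accuracy can still tend to one. Finally, for fixed $d,L$ and logic weights in a suitable box of width $O(\ln N)$, the loss-minimizing attention converges to the binary weights $1:2:4:\cdots$, in some order.

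## 1 Introduction

Chain of thought replaces a long computation by a series of short ones. Forner, Kühn, Thamm and Rosenow [1] introduced a transformer in which this process can be followed in detail. A positional attention head retrieves one action from the prompt, and a logic module applies it to the current state. While attention is still spread over several positions, the logic module applies a mixture of actions, which they interpret as a heuristic. They also regard their task as offering little opportunity for shortcuts.

A mixture of actions can carry more information than a single action, however. If the attention weights are unequal, the mixture can identify the entire ordered sequence, and the logic module has a separate row for every possible answer. This raises a basic question: how many steps of the chain can this network skip?

Counting parameters does not settle the question. For each initial state, the logic module has as many real parameters as there are entries in all the teacher's permutation tables together. We find that the relevant quantity is instead the number of answers that the network can name.

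**Main results and contributions.** (1) For random permutations, we determine the optimal accuracy without intermediate tokens as $N,L\to\infty$. It drops from one to zero at $d^L\asymp N$, and this threshold also holds for bounded $L\ge2$. In the proportional limit of [1], even two actions cannot be composed. (2) For arbitrary permutations, we bound the accuracy in terms of the mixing time. A cyclic counter shows that this time scale can be attained. (3) For random permutations and frozen attention, we bound the training time of the shortcut. For two actions, we show that the cross-entropy has a separate threshold at half the length. (4) For fixed $d,L$ and suitably bounded logic weights, we identify the global loss minima as binary place-value codes and exhibit at least $2^{L(L-1)/2}$ local minima.

## 2 Related work

**Chain of thought and shortcuts.** Intermediate tokens let transformers express [2] and learn [3] serial state tracking, while sufficiently deep transformers admit parallel shortcuts [4]. He et al. [5] bound accuracy without a chain by that of shallow circuits, and experiment with chains that record only every $k$th state. Their bounds apply to much more general networks, but do not locate the length at which a given architecture stops working.

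**Composition in a single pass.** One-layer transformers cannot compose functions supplied in the prompt if their width and precision are small [6]. With unlimited precision, an obstruction remains for small embeddings and MLPs [7], and exact computation can require many heads [8]. For functions stored in the weights, there are bounds relating the number of hops to depth and width [9, 10]. To our knowledge, neither an exact average-case accuracy curve nor a bound by the mixing time has been obtained for this problem. Our upper bounds on accuracy place no restriction on precision or weight size.

**Ingredients from earlier work.** It is known that softmax attention can encode its input in binary; see, for example, [7]. We show that loss minimization selects this code. Our decoder is the quadratic scoring rule [11]. The counting argument adapts Chow's observation that a threshold function is determined by its first moments [12], and the path exploration follows Broder and Shamir [13]. The mixing argument is inspired by the noise stability of halfspaces [14]. The chambers in Section 5 correspond to the additive comparative probability orders counted in [15].

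## 3 Problem and network setup

### 3.1 Permutation task

Let $\sigma_1,\dots,\sigma_d$ be permutations of $[N]$; the vocabulary size $d$ is called $d_g$ in [1]. We assume $d,L\ge2$. A prompt consists of a uniform *word* $w\in[d]^L$ and an independent uniform state $s\in[N]$. The answer is the *endpoint*

$$\sigma_w(s)=\sigma_{w_L}\circ\cdots\circ\sigma_{w_1}(s).$$

A *random teacher* consists of independent uniform permutations. Its *load* is $\lambda=d^L/N$.

### 3.2 Network setup

We keep the network of [1] and ask it to output the endpoint directly after the prompt. With logic matrices $M_a\in\mathbb R^{N\times N}$, its logits are

$$z(w,s)=\sum_{a=1}^d o_a(w)M_ae_s,\qquad o(w)=\sum_{j=1}^L\pi_je_{w_j}. \tag{1}$$

The attention vector $\pi$ is the softmax of the RoPE scores $h_j=W_Q^\top\Omega(j-L-1)W_K/\sqrt{d_h}$. We assume that the rotations $\Omega(1),\dots,\Omega(L)$ are distinct, as is already necessary for the fixed-lag teacher of [1].

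Our upper bounds on accuracy hold for all *additive predictors*

$$z(w,s)=\sum_{j=1}^L f_j(w_j,s),\qquad f_j:[d]\times[N]\to\mathbb R^N. \tag{2}$$

This class contains sums of any number of positional heads with their own logic modules. It also covers one softmax head with learned embeddings and a readout that is affine for each $s$. Indeed, multiplying the logits by the softmax denominator leaves the prediction unchanged.

### 3.3 Accuracy and training objective

A prediction is correct if the endpoint has the strictly largest logit. Its *margin* is the endpoint's logit minus the largest other logit. Let $\rho_L(\pi)$ be the best accuracy of (1) over all logic matrices, and let $\rho_L^{\rm add}\ge\rho_L(\pi)$ be the best accuracy of (2). Both are optimized with full knowledge of the teacher.

The loss $\mathcal L$ is the cross-entropy of the endpoint, averaged over all prompts. In the main text, $\mathbb E$ denotes the average over teachers.

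## 4 Accuracy without intermediate tokens

### 4.1 Soft attention as a code

Let $\Delta(\pi)$ be the smallest distance between the sums of $\pi$ over two different subsets of positions. Then $\Delta\le(2^L-1)^{-1}$, with equality for the *binary weights*

$$\pi_j=2^{j-1}/(2^L-1).$$

If the keys and queries are initialized with a density, then $\Delta>0$ almost surely (Appendix A).

For each $s$, choose a representative word $w^{(r)}$ for every reachable endpoint $r$. For $B>0$, set

$$[M_a]_{rs}=-\tfrac B2\,\|e_a-o(w^{(r)})\|^2, \tag{3}$$

and set $[M_a]_{rs}=-B$ if $r$ is unreachable. All entries lie in $[-B,0]$. Since $o(w)$ is a probability vector, every reachable $r$ has logit

$$z_r(w,s)=-\tfrac B2\bigl(1-\|o(w)\|^2\bigr)-\tfrac B2\,\|o(w)-o(w^{(r)})\|^2. \tag{4}$$

Two different words assign different sets of positions to at least two letters. Their outputs $o$ therefore have squared distance at least $2\Delta^2$. On each representative, the correct logit exceeds the other reachable logits by at least $B\Delta^2$, and the unreachable ones by at least $B/2$.

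Thus any attention with $\Delta>0$ can store one word per reachable state. For long words, no additive predictor does asymptotically better.

### 4.2 Random permutations

**Theorem 1.** *Consider a random teacher. Let $N\to\infty$, with $d,L\ge2$ depending arbitrarily on $N$, and let $\Delta(\pi)>0$.*

*(a) If $L\to\infty$, or $\lambda\to0$, or $\lambda\to\infty$, then*

$$\mathbb E\rho_L(\pi)=\frac{1-e^{-\lambda}}{\lambda}+o(1),\qquad \mathbb E\rho_L^{\rm add}=\frac{1-e^{-\lambda}}{\lambda}+o(1).$$

*(b) If $d\ge cN$ for a constant $c>0$, then $\mathbb E\rho_L^{\rm add}=O(N^{-1/4})$, uniformly in $L\ge2$.*

The proof is given in Appendix B.

**Interpretation.** The network composes about $\ln N/\ln d$ actions in one token. Training the attention or adding positional heads does not move this threshold. Part (b) justifies the view of [1] in their limit $d\asymp N$, where a single token cannot even cover two actions. For smaller vocabularies, a shortcut exists in the unchanged architecture.

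The same threshold limits chains that record every $k$th state and predict each jump from its own $k$ actions. If $k$ divides $L$, then (3), Lemma 1 and a union bound give an expected rollout error of at most $8Lk\,d^k/N$. If $k\ge2$ and $d^k/N\to\infty$, almost every jump is predicted incorrectly.

### 4.3 Arbitrary permutations

Structured teachers may allow much longer jumps. Let $\bar P$ be the mean of the $d$ permutation matrices. For $1<\kappa\le2$, define the uniform mixing time $t_\kappa$ as the least $t\ge1$ for which all entries of $\bar P^{\,t}$ are at most $\kappa/N$.

**Theorem 2.** *There is an absolute constant $C$ such that every teacher with $t_\kappa<\infty$ satisfies*

$$\rho_L^{\rm add}\le\frac\kappa N+C\Bigl(\frac{t_\kappa}{L}\Bigr)^{1/6}.$$

The proof is given in Appendix C.

The time scale is attained by the counter $\sigma_1(s)=s$, $\sigma_2(s)=s+1\bmod N$. The entries of $\bar P^{\,t}$ are at most $N^{-1}\sum_{\omega^N=1}|(1+\omega)/2|^t$, which gives $t_2\le N^2$. With uniform attention, $o(w)$ records the number $k$ of increments. Apply (3) with one representative for each count satisfying $|k-L/2|<N/2$. These counts have distinct endpoints, so (4) and Chebyshev's inequality give accuracy at least $1-L/N^2$.

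## 5 Training without intermediate tokens

### 5.1 Learning the logic module

**Theorem 3.** *Consider a random teacher.*

*(a) Freeze an attention vector with $\Delta>0$, independent of the teacher. Start the logic weights in $[-1,1]$ and run $T$ steps of gradient descent on $\mathcal L$ with learning rate $0<\eta\le1$. Then*

$$\mathbb E\mathcal L\le\frac1N+32L^2\lambda\,\min\{\Delta^{-2},d^L\}\ln N+\frac{8dN^2\ln^2N}{\eta T\Delta^4}.$$

*(b) Let $d=2$ and $N^{1/2+\varepsilon}\le2^L\le N^{1-\varepsilon}$ for a fixed $\varepsilon>0$. With probability tending to one, $\mathcal L\ge1/200$ for every $\pi$ and all logic matrices.*

The proof is given in Appendix D. Since the error rate is at most $\mathcal L/\ln2$, part (a) also bounds the error.

For binary weights and fixed $\eta$, polynomially many steps give vanishing loss whenever

$$L\le(1-\varepsilon)\frac{\ln N}{\ln d+\ln\min\{d,4\}}.$$

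Up to the factor $1-\varepsilon$, this is at least half the threshold length, and it approaches the full threshold as $d\to\infty$. For fixed $L$ and a fixed randomly initialized head, the condition $\lambda\ln N\to0$ suffices.

Part (b) shows that one half is sharp for the loss when $d=2$. In that range, Theorem 1 still permits accuracy tending to one. The cause is a small fraction of words that share an endpoint. Separating the other words forces a very large loss on them.

### 5.2 The optimal attention

We now optimize attention and logic jointly. We allow $\pi$ to range over the closed simplex. By a Vandermonde argument, RoPE realizes its whole interior if at least $L/2$ distinct frequencies lie strictly between zero and half a turn.

We restrict the logic weights to $[-B,0]$. Because a common shift does not affect the softmax, this is equivalent to an $\ell_\infty$ constraint, the type of constraint associated with AdamW [16].

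**Theorem 4.** *Fix $d,L\ge2$ and $3\le b<(2^L-1)^2$, and set $B=b\ln N$. For a random teacher, the following hold with probability tending to one as $N\to\infty$.*

*(a) The minimal loss is $\Theta\bigl(N^{-b/(2^L-1)^2}\bigr)$.*

*(b) The attention vector of every global minimizer is within $o(1)$ of a permutation of the binary weights.*

*(c) There are at least $2^{L(L-1)/2}$ local minimizers with loss $o(1)$ such that every path between two of them reaches loss at least $1/(4d^L)$.*

The proof is given in Appendix E. The limiting weights do not depend on $d$. Thus the head that retrieves a single action under step-by-step supervision is, without that supervision, best used as a place-value code.

## 6 Discussion

**Summary.** A mixture of actions can implement an exact multi-step computation in the model of [1]. For random permutations, this works until the number of words reaches the number of states. For arbitrary permutations, it cannot work far beyond the mixing time. With two random actions, accuracy and cross-entropy break down at lengths that differ by a factor of two.

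**Limitations.** For bounded $L$ and $\lambda$ of order one, we locate the threshold but do not determine the accuracy curve. We do not claim that the exponents $1/4$ and $1/6$ are optimal. Theorem 3(a) uses the population loss and frozen attention. Theorem 4 describes minimizers, and does not show that joint training finds them. Our bounds do not cover deeper networks, nonlinear readouts, or chains whose tokens are not states of the task.

## References

[1] N. Forner, M. Kühn, M. Thamm, B. Rosenow. Learning dynamics of chain-of-thought state tracking in a solvable transformer model. arXiv:2606.18164.

[2] Z. Li, H. Liu, D. Zhou, T. Ma. Chain of thought empowers transformers to solve inherently serial problems. arXiv:2402.12875.

[3] Y. Huang, Z. Wen, A. Singh, Y. Chi, Y. Chen. Transformers provably learn chain-of-thought reasoning with length generalization. arXiv:2511.07378.

[4] B. Liu, J. Ash, S. Goel, A. Krishnamurthy, C. Zhang. Transformers learn shortcuts to automata. arXiv:2210.10749.

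[5] J. He, J. Fan, X. Xiao, R. Marculescu, A. Ribeiro. Ceiling of a task: When can a transformer succeed without its chain of thought? arXiv:2609.33134.

[6] B. Peng, S. Narayanan, C. Papadimitriou. On limitations of the transformer architecture. arXiv:2402.08164.

[7] A. Kozachinskiy. Lower bounds on transformers with infinite precision. arXiv:2412.20195.

[8] R. Rajaraman, R. Sundaram, A. Tesfaye. The head complexity of Boolean functions in single-layer attention. arXiv:2609.04046.

[9] Y. Yao et al. Language models can learn implicit multi-hop reasoning, but only if they have lots of training data. arXiv:2505.17923.

[10] S. Ravfogel, G. Yehudai, J. Bruna, A. Bietti. Geometric factual recall in transformers. arXiv:2605.12426.

[11] G. Brier. Verification of forecasts expressed in terms of probability. *Monthly Weather Review* 78, 1950.

[12] C. K. Chow. On the characterization of threshold functions. *Symposium on Switching Circuit Theory and Logical Design*, 1961.

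[13] A. Broder, E. Shamir. On the second eigenvalue of random regular graphs. *FOCS*, 1987.

[14] Y. Peres. Noise stability of weighted majority. arXiv:math/0412377.

[15] T. Fine, J. Gill. The enumeration of comparative probability relations. *Annals of Probability* 4, 1976.

[16] S. Xie, Z. Li. Implicit bias of AdamW: $\ell_\infty$-norm constrained optimization. *ICML*, 2024.

[17] B. Rogozin. An estimate for concentration functions. *Theory of Probability and Its Applications* 6, 1961.

## A Generic attention and collisions

**Generic attention.** The scores $h_j$ are distinct polynomials in $(W_Q,W_K)$, so at some point they take distinct values. Fix a nonzero $\epsilon\in\{-1,0,1\}^L$. Scaling up $W_Q$ at that point makes one term of $\sum_j\epsilon_je^{h_j}$ dominate. This analytic function is therefore not identically zero, and its zero set has measure zero. A union over $\epsilon$ gives $\Delta>0$ almost surely.

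**Lemma 1.** *For a random teacher, two distinct words of length at most $\ell$ have the same endpoint from a given state with probability at most $8\ell^2/N$.*

*Proof.* We may assume $N\ge4\ell$. Follow both words and reveal permutation values when they are needed. There are at most $2\ell$ reveals. Each is uniform on at least $N/2$ states, of which at most $2\ell$ have been visited. If every reveal gives a new state, the explored graph is a tree and the endpoints differ. ∎

## B Derivation of the optimal accuracy

In this appendix, expectations also include the uniform initial state $s$.

### B.1 Restriction to boxes

A *box* is a set $W=W_1\times\cdots\times W_\ell$ with $W_j\subseteq[d]$ and $d_j=|W_j|\ge2$. Write $n=|W|$ and $\nu=n/N$. Let $\mathcal R$ be the set of its endpoints from $s$. Let $a(W)$ be the largest fraction of its words that an additive predictor gets right from $s$.

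Since (2) can be optimized separately for each $s$, we have $\mathbb E\rho_L^{\rm add}=\mathbb Ea([d]^L)$. Moreover, for $\ell\le L$,

$$\mathbb E\rho_L^{\rm add}\le\max_W\mathbb Ea(W), \tag{5}$$

where the maximum runs over boxes with any prescribed side lengths. To see this, fix the first $L-\ell$ letters at random and restrict the other positions to independent random subsets. This preserves the accuracy of a predictor on average. The restricted predictor is additive, and its new initial state is uniform and independent of the teacher.

### B.2 Counts determine labels

A *labeled set* is a set of words with one state, its label, assigned to each. It is *separable* if some additive predictor strictly prefers the assigned label on every word. It is *true* if every label is the endpoint from $s$.

**Lemma 2.** *Two separable labeled sets on the same words coincide if every triple (position, letter, label) occurs equally often in both.*

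*Proof.* Call the labelings $y$ and $y'$, and let $z$ separate $y$. By additivity, the counts determine $\sum_wz_{y(w)}(w)$. This sum therefore equals $\sum_wz_{y'(w)}(w)$. Each term of the first sum is at least the corresponding term of the second, with strict inequality wherever $y(w)\ne y'(w)$. ∎

### B.3 Exploration from both ends

Split each word of $W$ at a fixed position as $ucv$, where $c$ is one letter, $u\in U$ and $v\in V$. We allow $v$ to be empty, in which case $|V|=1$. Let $\mathcal K$ be an independent uniform set of $K$ states.

Reveal $x_u=\sigma_u(s)$ for all prefixes $u$ of elements of $U$. Reveal $y_{v,r}=\sigma_v^{-1}(r)$ for all suffixes $v$ of elements of $V$ and all $r\in\mathcal K$. Prefixes and suffixes include the empty word and the whole element. There are at most $|U|-1$ proper prefixes and at most $|V|-1$ proper suffixes. Given the traversed edges, the permutations remain independent and uniform among their completions.

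Call $u\in U$ *isolated* if no other prefix has the state $x_u$. Call $(v,r)\in V\times\mathcal K$ isolated if no other explored pair has the state $y_{v,r}$. A labeled word $(ucv,r)$ is *regular* if both $u$ and $(v,r)$ are isolated. Regularity is determined by the exploration.

**Lemma 3.** *(i) The expected number of true, irregular labeled words with label in $\mathcal K$ is at most $\beta\nu K$, where*

$$\beta=\frac{16\ell^2|U|+2(|V|-1)(K+8\ell^2)}{N}.$$

*(ii) Suppose $2|U|+K(|V|-1)\le N/2$. Given the exploration, any $m$ distinct regular labeled words are all true with probability at most $(2/N)^m$.*

*Proof.* (i) Fix $w=ucv$ and condition on $r=\sigma_w(s)\in\mathcal K$. This event has probability $K/N$ and does not change the law of the teacher or of $s$. By Lemma 1, $u$ fails to be isolated with probability at most $16\ell^2|U|/N$.

The state $y=\sigma_{uc}(s)$ is uniform and independent of the teacher. If $(v,r)$ is not isolated, then $\sigma_{v'}(y)\in\mathcal K$ for one of at most $2(|V|-1)$ other suffixes $v'$. For each of them, $\sigma_{v'}(y)=r$ has probability at most $8\ell^2/N$. Any state other than $r$ lies in $\mathcal K$ with conditional probability at most $K/N$. Summing over the $n$ words proves (i).

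(ii) The labeled word $(ucv,r)$ is true exactly when $\sigma_c(x_u)=y_{v,r}$. Every revealed edge starts at the state of a proper prefix or ends at the state of a proper suffix. Distinct regular labeled words therefore prescribe distinct edges that have not been revealed.

If these prescriptions conflict with each other or with the exploration, the probability is zero. Otherwise each permutation has at most $|U|+K(|V|-1)$ revealed values and at most $|U|$ prescribed ones. Each prescription in turn then holds with conditional probability at most $2/N$. ∎

### B.4 The number of reachable states

**Lemma 4.** *For $W=[d]^L$ and bounded $\lambda$, we have $\mathbb E|\mathcal R|/N=(1-e^{-\lambda})(1+o(1))$.*

*Proof.* Take $\mathcal K=\{r\}$ and let $u$ have length $\lfloor L/2\rfloor$. Then $|U|,|V|\le\sqrt{\lambda N}$ and $L=O(\ln N)$, so $\beta=o(1)$. We estimate $\Pr(r\in\mathcal R)=\mathbb E|\mathcal R|/N$.

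For the upper bound, irregular words contribute at most $\beta\lambda$. Reveal the at most $d|U|$ unknown values $\sigma_c(x_u)$, $u\in U$, one at a time. Each hits $\{y_{v,r}:v\in V\}$ with conditional probability at most $|V|/(N-3\sqrt{\lambda N})$. Since $d|U||V|=\lambda N$, regular words contribute at most $1-e^{-\lambda(1+o(1))}$.

For the lower bound, let $X$ consist of the states $x_u$ with $u$ isolated that do not occur in the backward exploration. Define $Y$ symmetrically from the states $y_{v,r}$. Lemma 1, applied also to the inverse permutations, and the uniformity of $r$ give

$$\mathbb E|X||Y|=(1-o(1))|U||V|.$$

No revealed edge starts in $X$ or ends in $Y$. Until the first hit, each of the $d|X|$ values $\sigma_c(x)$, $x\in X$, therefore lands in $Y$ with probability at least $|Y|/N$. Put $t=|X||Y|/(|U||V|)\le1$. The conditional probability of a hit is at least $1-e^{-\lambda t}\ge t(1-e^{-\lambda})$. Taking expectations completes the proof. ∎

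### B.5 Long words

**Lemma 5.** *Suppose $\ell\to\infty$, $d_2=\cdots=d_\ell=d'$, and $\nu$ stays in a compact subset of $(0,\infty)$. Then*

$$\mathbb Ea(W)\le\mathbb E|\mathcal R|/n+O(\ln\ell/\ell).$$

*Proof.* For a labeled set $\mathcal S$ with $m_r$ words of label $r$, define its *excess* as $\operatorname{ex}(\mathcal S)=\sum_r(m_r-1)_+$. Let $\mathcal S^*$ be a largest true separable set, chosen without reference to $\mathcal K$. Then $na(W)\le|\mathcal R|+\operatorname{ex}(\mathcal S^*)$.

Let $v$ have the least length $q\ge0$ with $(d')^{q+1}\ge\ell^3$, and take $K=\lfloor N/\ell^4\rfloor$. Then $|V|<\ell^3$ and $|U|\le\nu N/\ell^3$. Since $\ell\le\log_2n$, Lemma 3 applies with $\beta=O(1/\ell)$.

Let $\mathcal S$ consist of the regular members of $\mathcal S^*$ with labels in $\mathcal K$. Deleting a word reduces the excess by at most one, so

$$\frac KN\,\mathbb E\operatorname{ex}(\mathcal S^*)\le\mathbb E\operatorname{ex}(\mathcal S)+\beta\nu K. \tag{6}$$

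We now count separable sets of size $m$ with labels in $\mathcal K$. There are $\binom nm$ choices of words and at most $2^{m+K}$ choices of class sizes $(m_r)$. For $k\ge1$ and $d_j\ge2$,

$$\binom{d_j+k-1}{k}=d_j^{\,k}\prod_{i=1}^{k-1}\frac{d_j+i}{d_j(i+1)}\le d_j^{\,k}\,(3/4)^{k-1}.$$

Given the class sizes, the number of count tables in Lemma 2 is therefore at most

$$\prod_j\prod_r\binom{d_j+m_r-1}{m_r}\le n^m\,\theta^{-\operatorname{ex}},\qquad\theta=(4/3)^\ell.$$

Each table gives at most one separable labeling of the chosen words. Set $\zeta=K/n$. Summing over all possible values of $\mathcal S$ and using Lemma 3(ii) yields

$$\mathbb E\bigl[\theta^{\operatorname{ex}(\mathcal S)}\zeta^{|\mathcal S|}\bigr]\le\sum_{m\ge0}\frac{n^m}{m!}\,2^{m+K}n^m\zeta^m\Bigl(\frac2N\Bigr)^m=2^Ke^{4\nu K}.$$

Jensen's inequality and $\mathbb E|\mathcal S|\le\nu K$ now give

$$\ell\ln(4/3)\;\mathbb E\operatorname{ex}(\mathcal S)\le K(\ln2+4\nu)+\nu K\ln(n/K)=O(K\ln\ell).$$

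By (6), $\mathbb E\operatorname{ex}(\mathcal S^*)=O(N\ln\ell/\ell)$. ∎

### B.6 Short words

**Lemma 6.** *Suppose $\ell\ge2$, $d_\ell\le N$ and $n/d_\ell\le N/4$. Then*

$$\mathbb Ea(W)\le7\nu^{-1/3}+\frac{16\ell^2\nu}{d_\ell}+2^{-N}.$$

*Proof.* We may assume $7\nu^{-1/3}\le1$. Take $v$ empty and $K=N$, so that $|U|=n/d_\ell$. Let $m=\lceil7\nu^{-1/3}n\rceil$. Then $N\le m\le n\le N\min\{|U|,d_\ell\}$.

By Lemma 2, a separable set is determined by its words together with the multisets of pairs $(u,r)$ and $(c,r)$. There are at most $(2eQ/m)^m$ multisets of size $m$ from $Q\ge m$ types. By Lemma 3(ii), a true, regular, separable set of size $m$ exists with probability at most

$$\left(\frac{en}{m}\cdot\frac{2eN|U|}{m}\cdot\frac{2eNd_\ell}{m}\cdot\frac2N\right)^m\le\left(\frac{8e^3}{343}\right)^m\le2^{-N}.$$

Subsets of separable sets are separable, so the same bound excludes larger sets. By Lemma 3(i), the expected fraction of irregular words is at most $16\ell^2|U|/N=16\ell^2\nu/d_\ell$. ∎

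### B.7 Proof of Theorem 1

For (a), it suffices to consider subsequences on which $\lambda$ converges in $[0,\infty]$. Construction (3) gives $\mathbb E\rho_L(\pi)\ge\mathbb E|\mathcal R|/d^L$. Lemma 4 thus settles the case $\lambda\to0$. If the limit is positive and finite, then $L\to\infty$ by assumption, and Lemmas 4 and 5 give matching bounds.

Suppose $\lambda\to\infty$. Fix $\Lambda\ge1$ and put $d'=\min\{d,\lfloor N^{3/4}\rfloor\}$. Let $\ell$ be the least integer with $(d')^\ell\ge\Lambda N$. For large $N$, we have $2\le\ell\le L$. Apply (5) with

$$d_1=\lceil\Lambda N/(d')^{\ell-1}\rceil,\qquad d_2=\cdots=d_\ell=d'.$$

Then $2\le d_1\le d'$ and $\Lambda\le\nu\le2\Lambda$. Along subsequences with $\ell\to\infty$, Lemma 5 gives the bound $1/\Lambda+o(1)$. Along subsequences with bounded $\ell$, we have $d'\to\infty$, and Lemma 6 gives $7\Lambda^{-1/3}+o(1)$. Letting $\Lambda\to\infty$ proves (a).

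For (b), apply (5) and Lemma 6 with $\ell=2$, $d_1=\lceil N^{3/4}\rceil$ and $d_2=\min\{d,N\}$. ∎

## C Derivation of the mixing-time bound

For a real random variable, write $Q(\xi,h)=\sup_x\Pr(x\le\xi\le x+h)$. The Kolmogorov–Rogozin inequality [17] states that, for independent $\xi_i$ and $h>0$,

$$Q\Bigl(\sum_i\xi_i,h\Bigr)\le C_0\Bigl(\sum_i\bigl(1-Q(\xi_i,h)\bigr)\Bigr)^{-1/2},$$

where $C_0$ is an absolute constant.

**Resampling a block.** Fix $s$ and an additive predictor with accuracy $\rho$ from $s$. We may assume $J=\lfloor L/t_\kappa\rfloor\ge2$. Divide the word into $J$ consecutive blocks of length at least $t_\kappa$. The other blocks act as bijections. Hence, conditionally on all but one block, each endpoint has probability at most $\kappa/N$.

Choose a block $j$ uniformly, and resample it to turn $w$ into $w'$. Call the two endpoints $y$ and $y'$. Given $j$ and the other blocks, $w$ and $w'$ are independent and identically distributed. By Jensen's inequality, both predictions are correct with probability at least $\rho^2$. The part of this event on which $y=y'$ has probability at most $\rho\kappa/N$.

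**Different endpoints.** Fix $r\ne r'$ and write $z_r-z_{r'}=c+\sum_i\xi_i$, where $\xi_i$ depends on block $i$ and has median zero. Set $\gamma=J^{-1/3}$ and choose $\tau\ge0$ such that

$$\frac1J\sum_i\Pr(|\xi_i|>\tau)\le\gamma\le\frac1J\sum_i\Pr(|\xi_i|\ge\tau).$$

Put $Y_j=c+\sum_{i\ne j}\xi_i$. If both predictions are correct and $(y,y')=(r,r')$, then $Y_j+\xi_j>0>Y_j+\xi_j'$. At least one of the following events must then occur:

$$|\xi_j|>\tau,\qquad|\xi_j'|>\tau,\qquad|Y_j|<\tau.$$

The first two each have probability at most $\gamma$, and the third is empty if $\tau=0$.

For $\tau>0$, an interval of length $\tau/2$ either misses the median zero or misses the set $\{|x|\ge\tau\}$. Therefore $1-Q(\xi_i,\tau/2)\ge\frac12\Pr(|\xi_i|\ge\tau)$. Covering $(-\tau,\tau)$ by four such intervals gives

$$\Pr(|Y_j|<\tau)\le4C_0\bigl((\gamma J-1)/2\bigr)^{-1/2}=O(J^{-1/3}).$$

**Summing over endpoints.** Given $j$, each of the three events depends on only one of the old block, the new block, and the remaining blocks. Conditionally on any one of these, $(y,y')=(r,r')$ has probability at most $(\kappa/N)^2$. For the remaining blocks, this follows from conditional independence. For the old block, first average $y'$ over the new block, and then average $y$ over another block. The case of the new block is symmetric.

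Summing over $r\ne r'$ gives $\rho^2\le\rho\kappa/N+O(J^{-1/3})$, and hence $\rho\le\kappa/N+O(J^{-1/6})$. Averaging over $s$ proves Theorem 2. ∎

## D Gradient descent and the cross-entropy threshold

### D.1 Proof of Theorem 3(a)

For fixed $\pi$, the loss is convex in $M$. It is also $1$-smooth, because $\|o(w)\|\le1$. The standard gradient-descent inequality therefore gives, for every comparator $M'$,

$$\mathcal L(M^{(T)})\le\mathcal L(M')+\frac{\|M^{(0)}-M'\|_F^2}{2\eta T}.$$

Take (3) with $B=2\ln N/\Delta^2$. The squared distance is at most $4dN^2B^2$. Each representative has loss at most $Ne^{-B\Delta^2}=1/N$, and every word has loss at most $B+\ln N\le2B$. By Lemma 1, the expected fraction of words that are not representatives is at most $8L^2\lambda$. This proves the bound with $\Delta^{-2}$.

Alternatively, set column $s$ of all matrices to zero whenever two words from $s$ share an endpoint. This has probability at most $8L^2\lambda d^L$ and gives loss $\ln N$ in that column. The bound with $d^L$ follows. ∎

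### D.2 Proof of Theorem 3(b)

Fix $s$ and write $n=2^L$. Each logit is an affine function of the single number

$$x(w)=\sum_{j:\,w_j=2}\pi_j.$$

Rank the words by $x(w)$, breaking ties lexicographically. The ranking is determined by the signs of at most $3^L$ linear forms on $\mathbb R^L$. There are thus only $e^{O(L^2)}$ possible rankings.

**Every ranking has a distant collision.** Reveal the paths of all words of length at most $L-1$, and of all words $u1$ of length $L$. Call a word $u$ of length $L-1$ *clean* if neither $u$ nor $u1$ shares its endpoint with another revealed word. By Lemma 1, with probability $1-o(1)$ at least $0.45n$ words are clean. For clean $u$, the value $\sigma_2(\sigma_u(s))$ is unrevealed, and so is the $\sigma_2$-preimage of $\sigma_{u1}(s)$.

Fix a ranking. Reveal the endpoints of $u'2$ for $\lfloor n/10\rfloor$ clean words $u'$, one at a time. At each step, at least $0.25n$ clean words $u$ have $u1$ more than $n/10$ ranks away from $u'2$. Earlier steps have used at most $n/10$ of their endpoints. A distant collision therefore occurs with conditional probability at least $n/(10N)$.

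The probability of no such collision is $e^{-\Omega(n^2/N)}$. Since $n^2/N\ge N^{2\varepsilon}$, a union bound covers all rankings. By Lemma 1, with probability $1-o(1)$ it is also true that at most $n/100$ words share their endpoint with another word.

**A distant collision forces a large loss.** Assume these events, and suppose that some parameters have mean loss at most $1/100$ from $s$. A word with margin below one has loss above $1/4$, so there are at most $n/25$ such words.

Let the distant colliding words lie at $x\le x'$. Between them lie $k\ge n/20-1$ words with distinct endpoints and margins at least one. Call their positions $x_1<\cdots<x_k$, and call the affine logits of their endpoints $\phi_1,\dots,\phi_k$.

The difference $\phi_i-\phi_{i+1}$ is at least $1$ to the left of $x_i$, and at most $-1$ to the right of $x_{i+1}$. With $m=\lceil k/2\rceil$, this gives

$$\phi_1(x)\ge\phi_m(x)+m-1,\qquad\phi_k(x')\ge\phi_m(x')+k-m.$$

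The logit of the shared endpoint is at most $\phi_m$ at $x_m$. Being affine, it is also at most $\phi_m$ at $x$ or at $x'$. One of the colliding words thus has loss at least $k/2-1>n/100$ for large $N$. This contradicts the assumed mean loss.

For each $s$, the mean loss therefore exceeds $1/100$ for all parameters, with probability $1-o(1)$. By Markov's inequality, with probability $1-o(1)$ this holds for at least half of the states. ∎

## E Minimizers of the loss

Write $n=2^L$, and let $0=x_0\le\cdots\le x_{n-1}=1$ be the subset sums of $\pi$. Define

$$\Gamma(\pi)=\Bigl(\sum_{k=1}^{n-1}\frac1{x_k-x_{k-1}}\Bigr)^{-1},$$

with $\Gamma=0$ if a gap vanishes. This function is continuous on the simplex.

By Cauchy–Schwarz, $\Gamma\le(n-1)^{-2}$, with equality exactly when all gaps are equal. In that case the subset sums of $(n-1)\pi$ are $0,1,\dots,n-1$. Inductively, its entries in increasing order must then be $1,2,4,\dots$. Thus $\Gamma$ is maximized precisely by the permutations of the binary weights, where $\Gamma=\Delta^2$.

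Call a state *good* if its $d^L$ endpoints are distinct. By Lemma 1 and Markov's inequality, with probability $1-o(1)$ all but a fraction $\ln N/N$ of the states are good. On this event we show that, for large $N$ and every $\pi$,

$$\frac{N^{-b\Gamma(\pi)}}{4d^L}\le\min_M\mathcal L(\pi,M)\le(d^L+2)\,N^{-b\Delta(\pi)^2}. \tag{7}$$

**Lower bound.** Fix a good state and consider the $n$ words in $\{1,2\}^L$. As in Appendix D.2, each logit is affine in $x(w)$. Its slope is $[M_2-M_1]_{rs}\in[-B,B]$.

Let $\mu$ be the smallest margin of these words. If $\mu>0$, the slopes belonging to consecutive words increase by at least $2\mu/(x_k-x_{k-1})$. Summing gives $\mu\le B\Gamma$, which also holds if $\mu\le0$. One word therefore has loss at least $\ln(1+e^{-B\Gamma})\ge\frac12N^{-b\Gamma}$. This word has probability $d^{-L}$, and at least half of the states are good.

**Upper bound.** Use (3). From a good state, each word has loss at most $d^LN^{-b\Delta^2}+N^{1-b/2}$. Since $b\ge3$ and $\Delta^2\le1/9$, the second term is at most $N^{-b\Delta^2}$. The other states contribute at most $(b+1)\ln^2N/N$. For large $N$, this is also at most $N^{-b\Delta^2}$, because $b\Delta^2\le b/(n-1)^2<1$.

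**Global minimizers.** Evaluating the upper bound in (7) at the binary weights, and using $\Gamma\le(n-1)^{-2}$ in the lower bound, proves (a). It also shows that every global minimizer satisfies $\Gamma(\pi)\ge(n-1)^{-2}-O(1/\ln N)$. Continuity and compactness give (b).

**Local minimizers.** Call each connected component of $\{\Delta>0\}$ a *chamber*. On its boundary $\Gamma=0$, so the loss is at least $1/(4d^L)$. At any fixed point of the chamber, the optimal loss tends to zero by (7). The minimum over its closure is therefore attained inside the chamber. This gives a local minimizer with the stated loss and barrier.

It remains to count the chambers. Given $j$ positive weights with distinct subset sums, those sums divide $(0,\infty)$ into $2^j$ intervals. Choosing the next weight generically in different intervals gives different orderings of the subset sums. After normalization, we obtain at least $\prod_{j=1}^{L-1}2^j=2^{L(L-1)/2}$ chambers. This proves (c). ∎
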